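\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ind}[1]{{\bf 1}\{#1\}}
\newcommand{\Pone}{\mathcal{P}_{1}}
\newcommand{\Ptwo}{\mathcal{P}_{2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\title{Unbiased least squares regression under minimal assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which assumptions are needed to estimate the solution of an on-line least squares regression without bias, with finite variance and finite expected running time. We construct an estimator, based on stochastic gradient descent, that requires no information about the data distribution and is unbiased whenever the normal equations are defined. Given \(k\), it draws \(O(k)\) samples on average under every distribution. Its variance is finite exactly when the sandwich covariance of ordinary least squares is finite, and its time variance product then converges to the Cram\'er--Rao--Wolfowitz bound. The covariates need only two moments. The running time of the estimator depends on the data, and we show that this is unavoidable. If the running time is independent of the data, as in standard randomized multilevel Monte Carlo, the corresponding finite-variance guarantee requires four moments of the covariates, and no weaker moment condition suffices. Our results also yield an asymptotically efficient unbiased estimator for regenerative simulation.
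\end{abstract}

\section{Introduction}
Independent copies of an unbiased estimator can be generated in parallel and averaged to any desired accuracy. When its variance and expected running time are finite, the average converges at the square-root rate, and the product of these two quantities measures its efficiency \citep{GW92}. Randomized multilevel Monte Carlo (RMLMC) is a general way of obtaining such estimators \citep{McL11,GR14,RG15}. In its standard form, it selects a level at random, independently of the data, and draws a number of samples determined by that level.

This paper concerns the on-line least squares problem. We can draw independent copies of a random pair \((x,y)\in\mathbb{R}^{d}\times\mathbb{R}\), and we seek the solution \(\theta^{*}\) of the normal equations
\begin{equation}\label{eq:normal}
H\theta^{*}=E(yx),\qquad H:=E(xx^{T}).
\end{equation}
Set \(g(\theta):=(y-x^{T}\theta)x\) and \(\Sigma:=E(g(\theta^{*})g(\theta^{*})^{T})\). If \(H\) is positive-definite and \(\Sigma\) is finite, ordinary least squares on \(k\) samples is asymptotically normal with covariance \(\Gamma/k\), where \(\Gamma:=H^{-1}\Sigma H^{-1}\) is the sandwich covariance \citep[see][]{Whi80}. Under further conditions, so is averaged stochastic gradient descent (SGD) \citep{PJ92}. Both estimators are biased in general.

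\citet{Kah24} removes the bias of averaged SGD by RMLMC. His estimator draws \(O(k)\) samples on average and has expected excess risk \(O(1/k)\), with a constant that is poly-logarithmic in the smallest eigenvalue of \(H\). As in \citet{BM13}, he assumes that
\begin{equation}\label{eq:BM}
\Sigma\preccurlyeq\sigma^{2}H\quad\text{and}\quad E(\|x\|^{2}xx^{T})\preccurlyeq R^{2}H,
\end{equation}
and he uses a step-size smaller than \(2/R^{2}\). This imposes two requirements that are absent from the central limit theorem for ordinary least squares. The covariates must have four moments, and a valid value of \(R\) must be known. No finite sample can certify such a value, and \citet[Section 2.4]{Kah24} gives an example where SGD diverges once the step-size exceeds \(2/R^{2}\). Are these requirements a cost of unbiasedness, or only of the method?

\subsection{Contributions}
We show that both requirements can be removed. For \(k\ge1\), we construct an estimator \(\hat\theta_{k}\) that uses no information about the distribution of \((x,y)\) and has the following properties (Theorem~\ref{th:main}).
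\begin{enumerate}
\item It is unbiased as soon as \(\|x\|^{2}\) and \(yx\) are integrable, that is, whenever \eqref{eq:normal} is defined.
\item It draws \(O(k)\) samples on average, with an absolute constant behind the \(O\) notation. It uses \(O(d)\) memory and \(O(dk)\) arithmetic operations on average.
\item Its variance is finite if and only if \(\Sigma\) is finite. In that case, the product of its expected running time and its covariance matrix converges to \(\Gamma\). This limit cannot be improved (Proposition~\ref{pr:CR}).
\end{enumerate}
We know of no previous unbiased estimator of \(\theta^{*}\) whose variance and expected running time are finite whenever \(\Sigma\) is, even for \(d=1\). That case includes the ratio of two means, and hence regenerative simulation (Corollary~\ref{cor:regen}).

The estimator works longer after it observes a large sample. We prove that some dependence of the running time on the data is necessary. Among estimators whose running time is independent of the data, finite variance can be guaranteed when \(\Sigma\) and \(E(\|x\|^{4})\) are finite (Proposition~\ref{pr:four}), but not if the latter condition is replaced by any weaker moment condition (Theorem~\ref{th:oblivious}). Letting the running time react to the data thus lowers the number of required moments from four to two. Finally, a prescribed expected running time can be respected under all distributions at the price of a factor \(1+\epsilon\) in the asymptotic variance, and \(\epsilon\) cannot be zero (Theorem~\ref{th:budget}).

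Unbiasedness, the bound on the running time and the finiteness of the variance hold for every \(k\). Our efficiency statement is asymptotic, and its remainder involves a constant that depends on the distribution. It does not supersede the explicit finite-sample bound of \citet{Kah24} when \eqref{eq:BM} holds with a known \(R\).

\subsection{Other related work}
\citet{BG15} and \citet{BGP19} give RMLMC estimators of smooth functions of a mean and of solutions of stochastic optimization problems. For functions of a mean, they assume a growth condition and more than two moments of the averaged vector, which here is \((xx^{T},yx)\). Estimators based on randomly truncated Taylor series \citep{BCG15,MKJ19,CCS24} apply to the reciprocal of a mean. Their variance bounds need a second moment and a parameter that is suitably matched to the distribution. \citet{DWH22} make ordinary least squares unbiased by volume-rescaled sampling, whose implementation uses information about the distribution of \(x\). For recent instance-optimal bounds without an unbiasedness constraint, see \citet{JP26}.

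Several of our tools are classical. We use a one-step Newton correction \citep[Section 5.7]{vdV98}, and we invert the Hessian by a randomly truncated Neumann series \citep{FL50} in which each factor uses a fresh sample \citep{ABH17}. Data-dependent stopping has a long history in Russian roulette and inverse sampling; see \citet{Lyn15}, \citet{LS25} and \citet{Hub13}. The new elements are the way in which large samples trigger corrections, the stopping rule that bounds the cost of these corrections under every distribution, and the two impossibility theorems.

Section~\ref{se:notation} introduces the notation and the truncated regressions. Section~\ref{se:estimator} constructs the estimator, Section~\ref{se:lower} gives the lower bounds, and Section~\ref{se:conc} concludes. Proofs not given in the text appear in the appendix.

\section{Notation and Background}\label{se:notation}
\subsection{Distributions and estimators}
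Define the \emph{size} of the sample \((x,y)\) as
\[
w:=\|x\|^{2}+|y|\,\|x\|,
\]
so that \(\|g(\theta)\|\le w(1+\|\theta\|)\). Let \(\Pone\) be the set of distributions of \((x,y)\) with \(m:=E(w)<\infty\). We allow \(H\) to be singular, and set \(\theta^{*}:=H^{\dagger}E(yx)\), where \(H^{\dagger}\) is the pseudo-inverse. As \(x\) lies almost surely in the range of \(H\), this is the minimum-norm solution of \eqref{eq:normal}. Let \(\Ptwo\) be the set of distributions in \(\Pone\) with \(E(\|g(\theta^{*})\|^{2})<\infty\). On \(\Ptwo\), set \(\Gamma:=H^{\dagger}\Sigma H^{\dagger}\). The excess risk of a vector \(\theta\) is \(\frac12(\theta-\theta^{*})^{T}H(\theta-\theta^{*})\).

An \emph{estimator} reads independent copies of \((x,y)\), may use an independent random seed, and returns a vector at a stopping time \(T\ge1\). We call \(T\) its running time. We write \(E(X;\mathcal{E})\) for the expectation of \(X\) times the indicator of the event \(\mathcal{E}\). The letter \(C\) denotes a finite constant that depends only on the distribution of \((x,y)\), and may change from line to line.

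\subsection{Truncated regressions}
Let \(\mathbb{D}:=\{1,2,4,\dots\}\). For \(t\in\mathbb{D}\), set
\[
H_{t}:=E(xx^{T};w\le t),\qquad \theta^{*}_{t}:=H_{t}^{\dagger}E(yx;w\le t),\qquad g_{t}(\theta):=g(\theta)\ind{w\le t},
\]
and let \(F_{t}\) be the range of \(H_{t}\). Then \(x\ind{w\le t}\in F_{t}\) almost surely, and \(E(g_{t}(\theta))=H_{t}(\theta_{t}^{*}-\theta)\). On \(\Pone\), the matrices \(H_{t}\) increase to \(H\). Hence the spaces \(F_{t}\) increase, and coincide with the range of \(H\) for large \(t\). It follows that there is a number \(\mu>0\) such that every non-zero eigenvalue of every \(H_{t}\), \(t\in\mathbb{D}\), is at least \(\mu\). Our estimator uses neither \(m\) nor \(\mu\). On \(\Ptwo\), set
\[
r(t):=E(w+\|g(\theta^{*})\|^{2};w>t),
\]
which goes to \(0\) as \(t\) goes to infinity.

\begin{lemma}\label{le:trunc}
On \(\Pone\), we have \(\theta_{t}^{*}\to\theta^{*}\) and \(E(\|g_{t}(\theta_{t}^{*})\|^{2})\le Ct\). On \(\Ptwo\), for \(t\in\mathbb{D}\),
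\[
\|\theta_{t}^{*}-\theta^{*}\|^{2}\le\frac{C}{t},\qquad E(\|g_{t}(\theta_{t}^{*})\|^{2})\le C,\qquad E(\|H_{t}^{\dagger}g_{t}(\theta^{*}_{t})-H^{\dagger}g(\theta^{*})\|^{2})\le Cr(t).
\]
\end{lemma}

\subsection{Example}
Let \(d=1\) and \(y=\theta^{*}x+V\), where \(V\) is independent of \(x\) and centered, with variance \(\sigma^{2}>0\). If \(0<E(x^{2})<\infty\), this distribution belongs to \(\Ptwo\), with \(\Gamma=\sigma^{2}/H\). If \(E(x^{4})=\infty\), then \eqref{eq:BM} fails for every \(R\), and a single SGD step from any point other than \(\theta^{*}\) has infinite variance. Ordinary least squares can fail too. When \(x\ne0\) almost surely, its mean squared error is \(\sigma^{2}E(1/(x_{1}^{2}+\dots+x_{k}^{2}))\). This is infinite for every \(k\) if \(\Pr(|x|\le u)=1/\ln(1/u)\) for small \(u\). In both cases, the estimator of Section~\ref{se:estimator} has finite variance for every \(k\), asymptotic to \(\Gamma/k\).

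\section{A parameter-free unbiased estimator}\label{se:estimator}
Section~\ref{sub:psi} estimates \(\theta_{t}^{*}\), and Section~\ref{sub:W} estimates \(\theta^{*}-\theta_{t}^{*}\). Section~\ref{sub:main} combines the two, and Section~\ref{sub:regen} applies the result to regenerative processes. Unless stated otherwise, each step uses fresh samples.

\subsection{Estimating the truncated solution}\label{sub:psi}
Fix \(t,n\in\mathbb{D}\) and an integer \(k\), with \(t\le n\le k\). We construct \(\psi_{t,n,k}\) in three steps.
\begin{enumerate}
\item Start from \(\theta=0\). For \(s=1,2,4,\dots,n\) in turn, perform \(\lceil\sqrt{ns}\,\rceil\) SGD steps of the form \(\theta\leftarrow\theta+s^{-1}g_{\min(s,t)}(\theta)\). Let \(\vartheta\) be the final iterate.
\item Draw \(k\) samples \((x_{i},y_{i})\), \(1\le i\le k\), and let \(\bar g\) be the average of \(g_{t}(\vartheta)\) over these samples.
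\item Set \(\psi_{t,n,k}:=\vartheta+\bar G\bar g\), where \(\bar G\) is the average of \(n/t\) independent copies of
\begin{equation}\label{eq:G}
G_{t}:=\frac{1}{t}\sum_{j=0}^{N}\Big(1+\frac{j}{t}\Big)^{2}B_{j}\cdots B_{1}.
\end{equation}
Here the \(B_{j}\) are independent copies of \(I-t^{-1}xx^{T}\ind{w\le t}\), an empty product equals \(I\), and \(N\) is an independent random integer with \(\Pr(N\ge j)=(1+j/t)^{-2}\) for \(j\ge0\).
\end{enumerate}
The matrices are never formed, since applying \(B_{j}\) to a vector takes \(O(d)\) operations. The schedule in Step 1 is chosen so that, on \(\Ptwo\), the mean squared error of \(\vartheta\) is \(O(1/n)\), with no logarithmic loss, although \(\mu\) is unknown.

\begin{lemma}\label{le:psi}
The expected running time of \(G_{t}\) is at most \(t\), and that of \(\psi_{t,n,k}\) is at most \(k+6n\). On \(\Pone\), for \(v\in F_{t}\),
\begin{equation}\label{eq:Gprop}
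E(G_{t}v)=H_{t}^{\dagger}v,\qquad E(\|G_{t}v\|^{2})\le C\|v\|^{2}.
\end{equation}
Moreover, \(E(\psi_{t,n,k})=\theta_{t}^{*}\) and \(E(\|\psi_{t,n,k}\|^{2})\le C\). On \(\Ptwo\),
\begin{equation}\label{eq:psiExp}
E(\|\psi_{t,n,k}-\theta_{t}^{*}-H_{t}^{\dagger}\xi\|^{2})\le\frac{Ct}{n^{2}},
\end{equation}
where \(\xi\) is the average of \(g_{t}(\theta_{t}^{*})\) over the samples of Step 2.
\end{lemma}
Lemmas~\ref{le:trunc} and~\ref{le:psi} imply that, on \(\Ptwo\) and for \(s\in\mathbb{D}\),
\begin{equation}\label{eq:psisss}
E(\|\psi_{s,s,s}-\theta^{*}\|^{2})\le\frac{C}{s}.
\end{equation}

\subsection{Correcting the truncation}\label{sub:W}
Let \(s\in\mathbb{D}\). As \(E(g_{s}(\theta_{s}^{*}))=0\) and \(\theta_{s}^{*}\in F_{2s}\), we have
\begin{equation}\label{eq:shell}
\theta_{2s}^{*}-\theta_{s}^{*}=H_{2s}^{\dagger}E(g(\theta_{s}^{*});s<w\le2s).
\end{equation}
Thus each sample contributes to at most one term of the series \(\theta^{*}-\theta_{t}^{*}=\sum_{s\ge t}(\theta_{2s}^{*}-\theta_{s}^{*})\). This suggests letting the sample select the level. Given \(t\in\mathbb{D}\) and a sample \((x,y)\) of size \(w\), we define \(W_{t}\) as follows.
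\begin{enumerate}
\item If \(w\le t\), return \(0\). Otherwise, let \(s\in\mathbb{D}\) satisfy \(s<w\le2s\).
\item Draw \(U\) uniformly on \([0,1]\) and set \(J_{1}=0\). For \(i=1,\dots,s\), return \(0\) if \(U>(1+J_{i})^{-2}\). Otherwise draw a new sample, of size \(w'_{i}\), and set \(J_{i+1}=J_{i}+\ind{w'_{i}>i}\).
\item Return \((1+J_{s})^{2}\,(y-x^{T}\psi_{s,s,s})\,G_{2s}x\).
\end{enumerate}
The exponents in this construction balance exactly. A sample of size \(w\) triggers a computation of length \(O(w)\). By \eqref{eq:psisss}, this computation locates \(\theta^{*}\) with mean squared error \(O(1/w)\). Multiplication by \(xx^{T}\) increases the squared error by a factor of at most \(w^{2}\). Hence the added cost and the added variance are both \(O(w)\), which is integrable. Step 2 makes the expected cost bounded by an absolute constant, however large \(E(w)\) is.

\begin{lemma}\label{le:W}
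Under any distribution, the expected number of samples used by \(W_{t}\), other than \((x,y)\), is at most \(\min(17,10E(w;w>t))\). On \(\Pone\), the vector \(W_{t}\) is integrable, with \(E(W_{t})=\theta^{*}-\theta_{t}^{*}\). It is square-integrable if and only if the distribution belongs to \(\Ptwo\), in which case \(E(\|W_{t}\|^{2})\le Cr(t)\).
\end{lemma}

\subsection{Construction of \(\hat\theta_{k}\)}\label{sub:main}
Fix \(q\in(0,1]\). Any value can be used with any distribution. For \(k\ge1\), let \(t\) be the largest element of \(\mathbb{D}\) with \(t^{4}\le k\), and set
\begin{equation}\label{eq:est}
\hat\theta_{k}:=\psi_{t,t^{3},k}+\frac{1}{qk}\sum_{i=1}^{k}\chi_{i}W_{t}^{(i)}.
\end{equation}
Here the \(\chi_{i}\) are independent Bernoulli variables with mean \(q\), and \(W_{t}^{(i)}\) is the copy of \(W_{t}\) started from the sample \((x_{i},y_{i})\) of Step 2 in Section~\ref{sub:psi}. It is computed only if \(\chi_{i}=1\), as soon as that sample is drawn. Let \(T_{k}\) be the running time of \(\hat\theta_{k}\).

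\begin{theorem}\label{th:main}
Under any distribution, \(E(T_{k})\le(1+17q)k+6k^{3/4}\). On \(\Pone\), we have \(E(\hat\theta_{k})=\theta^{*}\) for every \(k\), and \(E(T_{k})/k\to1\). For a distribution in \(\Pone\) and any \(k\), the vector \(\hat\theta_{k}\) is square-integrable if and only if the distribution belongs to \(\Ptwo\). On \(\Ptwo\),
\begin{equation}\label{eq:mainExp}
kE\bigg(\Big\|\hat\theta_{k}-\theta^{*}-\frac1k\sum_{i=1}^{k}(y_{i}-x_{i}^{T}\theta^{*})H^{\dagger}x_{i}\Big\|^{2}\bigg)\le C\Big(k^{-1/4}+\frac{r(t)}{q}\Big),
\end{equation}
and \(E(T_{k})\cov(\hat\theta_{k})\to\Gamma\) as \(k\) goes to infinity.
\end{theorem}
\begin{proof}
The claims about the running time and the mean follow from Lemmas~\ref{le:psi} and~\ref{le:W}, since \(T_{k}\ge k\). The first term in \eqref{eq:est} is always square-integrable. The second is a sum of independent and identically distributed vectors, and so is square-integrable if and only if \(W_{t}\) is. On \(\Ptwo\), its mean squared deviation from \(\theta^{*}-\theta^{*}_{t}\) is at most \(Cr(t)/(qk)\). By Lemma~\ref{le:trunc}, the mean squared distance between \(H_{t}^{\dagger}\xi\) and the average in \eqref{eq:mainExp} is at most \(Cr(t)/k\). The right-hand side of \eqref{eq:psiExp} is \(Ct^{-5}\le32Ck^{-5/4}\). The triangle inequality now gives \eqref{eq:mainExp}. Finally, the average in \eqref{eq:mainExp} has covariance \(\Gamma/k\), and the right-hand side of \eqref{eq:mainExp} goes to \(0\).
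\end{proof}

By \eqref{eq:mainExp}, the vector \(\sqrt{k}(\hat\theta_{k}-\theta^{*})\) is asymptotically normal with covariance \(\Gamma\). The product of the expected running time and the expected excess risk converges to \(\tr(H^{\dagger}\Sigma)/2\), which is at most \(\sigma^{2}d/2\) under the first condition in \eqref{eq:BM}.

\begin{remark}
Unbiasedness is preserved if \(t\in\mathbb{D}\) is arbitrary and the first term in \eqref{eq:est} is any unbiased estimator of \(\theta_{t}^{*}\). One choice is the estimator of \citet{Kah24}, run with step-size \(1/t\) on the truncated samples, viewed as a regression in \(F_{t}\). If the guess that \(w\le t\) almost surely is correct, the corrections vanish and his finite-sample bounds apply. If it is wrong, the estimator remains unbiased.
\end{remark}

\subsection{Regenerative simulation}\label{sub:regen}
Consider a regenerative process with cycle length \(\tau>0\) and reward per cycle \(Y\), both integrable. Its steady-state mean is \(\alpha:=E(Y)/E(\tau)\). Set \(x=\sqrt{\tau}\) and \(y=Y/\sqrt{\tau}\). Then \(w=\tau+|Y|\), \(\theta^{*}=\alpha\) and \(g(\theta^{*})=Y-\alpha\tau\). By Wald's identity, the expected total length of the simulated cycles is \(E(T_{k})E(\tau)\). Theorem~\ref{th:main} therefore implies the following.

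\begin{corollary}\label{cor:regen}
The estimator \(\hat\theta_{k}\) is unbiased for \(\alpha\). If \(E((Y-\alpha\tau)^{2})\) is finite, so is the variance of \(\hat\theta_{k}\), and its product with the expected simulated time converges to the time-average variance constant \(E((Y-\alpha\tau)^{2})/E(\tau)\).
\end{corollary}
These are the usual conditions for the regenerative central limit theorem \citep{GI93}. In particular, \(\tau\) need not have any moment beyond the first.

\section{Lower Bounds}\label{se:lower}
In this section, we call an estimator \emph{valid} if its expected running time is finite on \(\Pone\), and if it is unbiased for \(\theta^{*}\) whenever \(w\) is bounded. An estimator that is not square-integrable is said to have infinite variance.

\subsection{The time variance product}
Proposition~\ref{pr:CR} shows that the limit \(\Gamma\) in Theorem~\ref{th:main} cannot be replaced by \(c\Gamma\) with \(c<1\). It is a form of the inequality of \citet{Wol47}. As in \citet{SW83}, we avoid regularity conditions on the estimator by discarding a null set of parameters. We include a proof because we need this exact form in Section~\ref{sub:budget}.

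\begin{proposition}\label{pr:CR}
Let \(\psi_{1},\psi_{2},\dots\) be valid estimators with running times \(T_{1},T_{2},\dots\). Let \(P\) be a distribution under which \(w\) is bounded, let \(v\) satisfy \(v^{T}\Gamma(P)v>0\), and let \(\eta>0\). Then there is a distribution \(P'\) with \(|dP'/dP-1|\le\eta\) such that, for all \(k\),
\[
E_{P'}(T_{k})\var_{P'}(v^{T}\psi_{k})\ge(1-\eta)\,v^{T}\Gamma(P')v.
\]
\end{proposition}

\subsection{Running times that are independent of the data}
Call an estimator \emph{oblivious} if its running time is a function of the random seed alone. The estimators of \citet{Kah24} and \citet{BG15} are oblivious. On \(\Ptwo\), the conditions \(E(w^{2})<\infty\) and \(E(\|x\|^{4})<\infty\) are equivalent. Under these conditions, a simple oblivious estimator dispenses with the knowledge of \(R\).

\begin{proposition}\label{pr:four}
There is an oblivious estimator with finite expected running time that is unbiased and square-integrable whenever \(E(w^{2})<\infty\).
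\end{proposition}
Theorem~\ref{th:oblivious} shows that this moment condition is the best possible, even in dimension one.

\begin{theorem}\label{th:oblivious}
Let \(d=1\), and let \(\phi\) be a non-negative function with \(\phi(u)/u^{2}\to0\) as \(u\to\infty\). For every valid oblivious estimator, there is a distribution in \(\Ptwo\) with \(H\ge1\) and \(E(\phi(w))<\infty\) under which its variance is infinite.
\end{theorem}
With \(\phi(u)=u^{2}/\ln(2+u)\), the distribution in Theorem~\ref{th:oblivious} has \(E(|x|^{p})<\infty\) for all \(p<4\). The intuition is as follows. A rare sample with a large \(x\) moves \(\theta^{*}\) in proportion to \(x^{2}(y/x-\theta^{*})\). To weigh it correctly, the estimator must know \(\theta^{*}\) accurately, which requires a long run. But an oblivious estimator draws only a vanishing fraction of its samples in long runs.

\subsection{Prescribed expected running times}\label{sub:budget}
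Suppose that the expected running time must be at most \(K\) under every distribution. Let \(k\) be the largest integer with \((1+17q)k+6k^{3/4}\le K\). By Theorem~\ref{th:main}, the estimator \(\hat\theta_{k}\) meets this constraint, and \(K\cov(\hat\theta_{k})\to(1+17q)\Gamma\) on \(\Ptwo\). The loss can be made arbitrarily small by the choice of \(q\), but it cannot be removed.

\begin{theorem}\label{th:budget}
Let \(d=1\) and \(k_{0}\ge1\). There is no sequence \((\psi_{k},k\ge k_{0})\) of valid estimators such that, for every distribution in \(\Ptwo\), each \(\psi_{k}\) has finite variance and expected running time at most \(k\), and \(\limsup_{k\to\infty}k\var(\psi_{k})\le\Gamma\).
\end{theorem}

\section{Conclusion}\label{se:conc}
Unbiased least squares regression with finite variance needs no assumption beyond those of the central limit theorem for ordinary least squares, and no knowledge of the distribution. Asymptotically, it entails no loss in the time variance product. A fourth moment of the covariates is needed only if the running time is chosen independently of the data. We have not optimized the constants or tested the estimator numerically. It remains open whether an estimator that does not know \(R\) can have a finite-sample risk bound that is poly-logarithmic in the smallest eigenvalue of \(H\).

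\appendix
\section{Proof of Lemma~\ref{le:trunc}}
Let \(t_{0}\) be the smallest \(t\in\mathbb{D}\) for which \(F_{t}\) is the range of \(H\). For \(t\ge t_{0}\), we have \(H_{t}^{\dagger}-H^{\dagger}=H_{t}^{\dagger}(H-H_{t})H^{\dagger}\), and so
\begin{equation}\label{eq:pinv}
\|H_{t}^{\dagger}-H^{\dagger}\|\le\mu^{-2}E(w;w>t).
\end{equation}
Hence \(\theta_{t}^{*}\to\theta^{*}\). Moreover, \(\|g_{t}(\theta_{t}^{*})\|^{2}\le tw(1+\|\theta_{t}^{*}\|)^{2}\), which has mean at most \(Ct\).

Consider now a distribution in \(\Ptwo\). There are finitely many \(t<t_{0}\), and \(r(t)>0\) for each of them, so we may assume that \(t\ge t_{0}\). Since \(E(g(\theta^{*}))=0\),
\[
H_{t}(\theta_{t}^{*}-\theta^{*})=E(g_{t}(\theta^{*}))=-E(g(\theta^{*});w>t).
\]
By the Cauchy--Schwarz and Markov inequalities, \(\|\theta_{t}^{*}-\theta^{*}\|^{2}\le mr(t)/(\mu^{2}t)\). Next,
\[
g(\theta^{*})-g_{t}(\theta_{t}^{*})=xx^{T}(\theta_{t}^{*}-\theta^{*})\ind{w\le t}+g(\theta^{*})\ind{w>t}.
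\]
The second moment of this vector is at most \(tm\|\theta_{t}^{*}-\theta^{*}\|^{2}+r(t)\le Cr(t)\). Together with \eqref{eq:pinv} and the boundedness of \(r\), this gives the remaining bounds.

\section{Proof of Lemma~\ref{le:psi}}
We have \(E(N)=\sum_{j\ge1}(1+j/t)^{-2}\le t\). Thus Step 3 uses at most \(n\) samples on average. Step 1 uses at most \(n/(1-2^{-1/2})+\log_{2}n+1\le5n\) samples. This proves the bounds on the running times.

Let \(s\ge t'\) be elements of \(\mathbb{D}\), and let \(B=I-s^{-1}xx^{T}\ind{w\le t'}\). Almost surely, \(B\) maps \(F_{t'}\) into itself. As \(0\preccurlyeq B\preccurlyeq I\), we have \(B^{2}\preccurlyeq B\). Hence
\begin{equation}\label{eq:contr}
E(\|Bv\|^{2})\le(1-\mu/s)\|v\|^{2}\le e^{-\mu/s}\|v\|^{2}\qquad\text{for }v\in F_{t'}.
\end{equation}

\subsection{The random inverse}
Let \(v\in F_{t}\). By \eqref{eq:G}, \eqref{eq:contr} and the triangle inequality in \(L^{2}\),
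\[
E(\|G_{t}v\|^{2})^{1/2}\le\frac1t\sum_{j\ge0}\Big(1+\frac jt\Big)e^{-\mu j/(2t)}\|v\|\le C\|v\|.
\]
We can therefore take expectations term by term, which gives \(E(G_{t}v)=t^{-1}\sum_{j\ge0}(I-H_{t}/t)^{j}v=H_{t}^{\dagger}v\). This proves \eqref{eq:Gprop}.

\subsection{The starting point}
We show that \(\vartheta\in F_{t}\) almost surely, and that \(\delta:=\vartheta-\theta_{t}^{*}\) satisfies
\begin{equation}\label{eq:pilot}
E(\|\delta\|^{2})\le C\text{ on }\Pone,\qquad E(\|\delta\|^{2})\le C/n\text{ on }\Ptwo.
\end{equation}
Consider stage \(s\) of Step 1, and set \(t'=\min(s,t)\). By induction, the iterates of this stage lie in \(F_{t'}\). Each step multiplies the error \(\theta-\theta_{t'}^{*}\) by a copy of \(B\) and adds the centered vector \(s^{-1}g_{t'}(\theta_{t'}^{*})\). The error after \(j\) steps is thus the initial error multiplied by \(j\) independent copies of \(B\), plus a vector \(\nu_{j}\) that follows the same recursion from \(\nu_{0}=0\). The vector \(\nu_{j}\) is centered and independent of the next sample. By \eqref{eq:contr},
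\[
E(\|\nu_{j+1}\|^{2})\le(1-\mu/s)E(\|\nu_{j}\|^{2})+s^{-2}E(\|g_{t'}(\theta_{t'}^{*})\|^{2}),
\]
and so \(E(\|\nu_{j}\|^{2})\le E(\|g_{t'}(\theta_{t'}^{*})\|^{2})/(\mu s)\). Let \(e_{s}\) be the \(L^{2}\) norm of the error at the end of stage \(s\), and set \(c_{s}=\exp(-\frac{\mu}{2}\sqrt{n/s})\). Then \(e_{1}\le C\) and, for \(s\ge2\),
\[
e_{s}\le c_{s}e_{s/2}+\|\theta^{*}_{\min(s,t)}-\theta^{*}_{\min(s/2,t)}\|+\Big(\frac{E(\|g_{t'}(\theta_{t'}^{*})\|^{2})}{\mu s}\Big)^{1/2}.
\]
The middle term vanishes if \(s>t\). By Lemma~\ref{le:trunc}, the last two terms are at most \(C\) on \(\Pone\), and at most \(C/\sqrt{s}\) on \(\Ptwo\). Set \(b_{s}=e_{s}\) in the first case and \(b_{s}=\sqrt{s}\,e_{s}\) in the second. In both cases, \(b_{s}\le\sqrt2\,c_{s}b_{s/2}+C\). The factor \(\sqrt{2}\,c_{s}\) never exceeds \(\sqrt2\). It is at most \(1/2\) except in the final stages, whose number is bounded in terms of \(\mu\). Hence \(b_{n}\le C\), which is \eqref{eq:pilot}.

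\subsection{Combining the steps}
Write \(\bar g=\xi+\xi'-H_{t}\delta\), where \(\xi'\) is the average of \((H_{t}-xx^{T}\ind{w\le t})\delta\) over the samples of Step 2. Both \(\delta\) and \(\bar g\) lie in \(F_{t}\). Thus
\[
\psi_{t,n,k}-\theta_{t}^{*}=H_{t}^{\dagger}\xi+H_{t}^{\dagger}\xi'+(\bar G-H_{t}^{\dagger})\bar g.
\]
The three steps use independent samples, so each of these terms is centered. Conditioning on \(\delta\) and on \(\bar g\), respectively, gives
\[
E(\|\xi'\|^{2})\le\frac{tm}{k}E(\|\delta\|^{2}),\qquad E(\|(\bar G-H_{t}^{\dagger})\bar g\|^{2})\le\frac{Ct}{n}E(\|\bar g\|^{2}).
\]
On \(\Pone\), we have \(E(\|\xi\|^{2})\le Ct/k\). As \(t\le n\le k\), all the terms have second moment at most \(C\). On \(\Ptwo\), we have \(E(\|\xi\|^{2})\le C/k\) and \(E(\|\xi'\|^{2})\le Ct/n^{2}\). Hence \(E(\|\bar g\|^{2})\le C/n\), and \eqref{eq:psiExp} follows.

\section{Proof of Lemma~\ref{le:W}}
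Extend \((w'_{i})\) to an infinite sequence of independent copies of \(w\), and define \(J_{i}\) for all \(i\) accordingly.

\subsection{Bounding the running time}
Let \(D\) be the number of samples drawn in Step 2. The \(i\)-th one is drawn only if \(w>i\) and \(U\le(1+J_{i})^{-2}\). Both \(w\) and \(w'_{i}\) are independent of \(J_{i}\), and they have the same distribution. Hence
\[
E(D)\le\sum_{i\ge1}\Pr(w>i)E\big((1+J_{i})^{-2}\big)=E\bigg(\sum_{i\ge1}\frac{\ind{w'_{i}>i}}{(1+J_{i})^{2}}\bigg)\le\frac{\pi^{2}}{6}.
\]
The last inequality holds because each non-zero term increments the counter. Also, \(D\le w\ind{w>t}\). If Step 3 is reached then \(D=s\), and Step 3 uses at most \(7s+2s\) samples on average by Lemma~\ref{le:psi}. The expected total is thus at most \(10E(D)\), and \(10\pi^{2}/6<17\).

\subsection{The mean}
Let \(\Lambda=(1+J_{s})^{2}\) if Step 3 is reached, and \(\Lambda=0\) otherwise. Condition on \((x,y)\), with \(w>t\). Since \(J_{i}\) is non-decreasing, Step 3 is reached if and only if \(U\le(1+J_{s})^{-2}\). Moreover, \(J_{s}\) is a sum of independent Bernoulli variables, with mean at most \(\sum_{i\ge1}\Pr(w>i)\le m\). Therefore
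\[
E(\Lambda\mid x,y)=1,\qquad E(\Lambda^{2}\mid x,y)\le(1+m)^{2}+m.
\]
Given \((x,y)\), the variables \(\Lambda\), \(\psi_{s,s,s}\) and \(G_{2s}\) are independent, and \(x\in F_{2s}\) almost surely. By Lemma~\ref{le:psi}, we have \(E(\|W_{t}\|\mid x,y)\le Cw\), and
\begin{equation}\label{eq:condW}
E(W_{t}\mid x,y)=H_{2s}^{\dagger}g(\theta_{s}^{*}).
\end{equation}
Thus \(W_{t}\) is integrable. By \eqref{eq:shell} and Lemma~\ref{le:trunc}, its mean is \(\sum_{s\ge t}(\theta_{2s}^{*}-\theta_{s}^{*})=\theta^{*}-\theta_{t}^{*}\), where \(s\) ranges over \(\mathbb{D}\).

\subsection{The second moment}
We have \(g(\theta)=g(\theta^{*})-xx^{T}(\theta-\theta^{*})\). On \(\Ptwo\), it follows from \eqref{eq:Gprop} and \eqref{eq:psisss} that, for \(w>t\),
\[
E(\|W_{t}\|^{2}\mid x,y)\le C\big(\|g(\theta^{*})\|^{2}+w^{2}/s\big)\le C\big(\|g(\theta^{*})\|^{2}+2w\big).
\]
Hence \(E(\|W_{t}\|^{2})\le Cr(t)\).

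Conversely, assume that \(W_{t}\) is square-integrable. As \(\|H_{2s}\|\le m\), Jensen's inequality and \eqref{eq:condW} show that
\[
S:=\sum_{s\ge t}E(\|g(\theta_{s}^{*})\|^{2};s<w\le2s)<\infty.
\]
By \eqref{eq:shell}, we have \(\|\theta_{2s}^{*}-\theta_{s}^{*}\|\le\mu^{-1}\sqrt{Sm/s}\) for \(s\ge t\). Summing a geometric series gives \(\|\theta^{*}-\theta_{s}^{*}\|^{2}\le CS/s\). Consequently, \(\|g(\theta^{*})\|^{2}\le2\|g(\theta_{s}^{*})\|^{2}+CSw\) when \(t\le s<w\le2s\). Since \(g(\theta^{*})\) is bounded on \(\{w\le t\}\), the distribution belongs to \(\Ptwo\).

\section{Proof of Proposition~\ref{pr:CR}}
Under \(P\), the variable \(h:=v^{T}H^{\dagger}g(\theta^{*})\) is bounded and centered. Let \(P_{u}\) have density proportional to \(e^{uh}\) with respect to \(P\). Set \(f(u)=v^{T}\theta^{*}(P_{u})\) and \(\mathcal{I}(u)=\var_{u}(h)\). These functions are smooth, and differentiating \eqref{eq:normal} gives \(f'(0)=\mathcal{I}(0)=v^{T}\Gamma(P)v\). As \(\Gamma(P_{u})\) is continuous in \(u\), it suffices to show that each valid estimator \(\psi\), with running time \(T\), satisfies
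\begin{equation}\label{eq:ae}
E_{u}(T)V(u)\ge f'(u)^{2}/\mathcal{I}(u)\quad\text{for almost every }u,
\end{equation}
where \(V(u):=\var_{u}(v^{T}\psi)\). Indeed, we can then take \(P'=P_{u}\) for a small \(u\) outside a countable union of null sets.

The function \(V\) is measurable, and hence approximately continuous at almost every point \(u\) where it is finite. At such a point, there is a sequence of numbers \(\delta\downarrow0\) along which both \(V(u+\delta)\) and \(V(u-\delta)\) converge to \(V(u)\). Let \(L_{\pm}\) be the likelihood ratio of \(P_{u\pm\delta}\) to \(P_{u}\) on the first \(T\) samples. Then \(E_{u}(L_{\pm})=1\) and \(\sqrt{L_{+}L_{-}}=\rho^{T}\), where \(\rho=1-\delta^{2}\mathcal{I}(u)/2+o(\delta^{2})\) is deterministic. Hence
\[
E_{u}\big((\sqrt{L_{+}}-\sqrt{L_{-}})^{2}\big)=2E_{u}(1-\rho^{T})\le2(1-\rho)E_{u}(T).
\]
Set \(X=v^{T}\psi-f(u)\). By unbiasedness, \(f(u+\delta)-f(u-\delta)=E_{u}(X(L_{+}-L_{-}))\). Factoring \(L_{+}-L_{-}\) and applying the Cauchy--Schwarz inequality gives
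\[
|f(u+\delta)-f(u-\delta)|\le\Big(\sqrt{E_{u+\delta}(X^{2})}+\sqrt{E_{u-\delta}(X^{2})}\Big)\sqrt{2(1-\rho)E_{u}(T)}.
\]
Dividing by \(2\delta\) and passing to the limit yields \eqref{eq:ae}.

\section{Proof of Proposition~\ref{pr:four}}
Set \(\gamma_{j}=(j+1)^{-1/2}\), \(M_{0}=I\) and \(M_{j+1}=(I-\gamma_{j}x_{j}x_{j}^{T})M_{j}\), where the \(x_{j}\) are independent copies of \(x\). Let \(N\) be independent of the data, with \(\Pr(N\ge j)=(j+1)^{-2}\), so that \(E(N)<1\). Set \(G=\sum_{j=0}^{N}(j+1)^{2}\gamma_{j}M_{j}\). For \(v\) in the range of \(H\),
\[
E(\|M_{j+1}v\|^{2})\le\big(1-2\mu\gamma_{j}+\gamma_{j}^{2}E(\|x\|^{4})\big)E(\|M_{j}v\|^{2}).
\]
Hence \(E(\|M_{j}v\|^{2})\le Ce^{-\mu\sqrt{j}}\|v\|^{2}\), and the triangle inequality gives \(E(\|Gv\|^{2})\le C\|v\|^{2}\). Since \(\gamma_{j}E(M_{j}v)=H^{\dagger}E(M_{j}v-M_{j+1}v)\), the series for \(E(Gv)\) telescopes to \(H^{\dagger}v\). The estimator \(yGx\), where \((x,y)\) is one further sample, has the required properties.

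\section{Proof of Theorems~\ref{th:oblivious} and~\ref{th:budget}}
Throughout this section, \(d=1\). We first reduce both theorems to statements about small perturbations of finitely supported distributions, by a gliding hump argument.

\subsection{Reduction to finite supports}
Let \(\mathcal{F}\) be the set of finitely supported distributions on \([1,\infty)\times\mathbb{R}\) that charge both \((1,1)\) and \((1,-1)\). They satisfy \(H\ge1\) and \(\Gamma>0\). Fix a function \(\phi\) with \(\phi(u)\ge u\). We say that \(Q\) is \emph{\(\eta\)-close} to \(P\) if
\[
\int(1+\phi(w))\,d|Q-P|\le\eta\quad\text{and}\quad\Sigma(Q)\le\Sigma(P)+\eta.
\]

\begin{lemma}\label{le:hump}
Let \(\Psi:\Pone\to[0,\infty]\) be lower semicontinuous in total variation. Assume that, for all \(P\in\mathcal{F}\) and \(\eta>0\), there is a distribution \(Q\in\mathcal{F}\) that is \(\eta\)-close to \(P\), with \(\Psi(Q)>1/\eta\). Then \(\Psi\) is infinite at some distribution in \(\Ptwo\) with \(H\ge1\) and \(E(\phi(w))<\infty\).
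\end{lemma}
\begin{proof}
Starting from any \(P_{0}\in\mathcal{F}\), choose \(P_{j+1}\in\mathcal{F}\) that is \(\eta_{j}\)-close to \(P_{j}\), with \(\eta_{j}\le2^{-j}\) and \(\Psi(P_{j+1})>2^{j}\). Then \(\Psi>2^{j}\) on a closed total variation ball around \(P_{j+1}\). Choose the subsequent \(\eta_{i}\) so small that the sequence stays in this ball. The sequence converges in the norm \(\int(1+\phi(w))\,d|\cdot|\) to a distribution \(P\) with \(H\ge1\), \(E(\phi(w))<\infty\) and \(\Psi(P)=\infty\). As \(\phi(w)\ge w\), we have \(\theta^{*}(P_{j})\to\theta^{*}(P)\). Fatou's lemma, applied on the countable union of the supports, gives \(\Sigma(P)\le\liminf\Sigma(P_{j})\le\Sigma(P_{0})+2\).
\end{proof}

The variance of a valid estimator \(\psi\) is lower semicontinuous in total variation. Indeed, let \(\psi'\) be an independent copy of \(\psi\), and let \(T\) and \(T'\) be their running times. Then
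\[
2\var(\psi)=\sup_{n}E\big(\min(n,(\psi-\psi')^{2});T\le n,T'\le n\big),
\]
and each term is the mean of a bounded function of \(2n\) samples.

We will also use the following fact. If \(E(T)\) and \(E(X^{2})\) are finite then, as \(p\to0\),
\begin{equation}\label{eq:nohit}
E(X(1-p)^{T})=E(X)+o(\sqrt{p}).
\end{equation}
This follows from the Cauchy--Schwarz inequality, because \(1-(1-p)^{T}\le\min(1,pT)\) and \(E(\min(1,pT)^{2})\le pE(T\min(1,pT))=o(p)\).

\subsection{Proof of Theorem~\ref{th:oblivious}}
Replacing \(\phi(u)\) with \(\phi(u)+u\), we may assume that \(\phi(u)\ge u\). Let \(\psi\) be a valid oblivious estimator with running time \(T\). If its variance is infinite somewhere on \(\mathcal{F}\), there is nothing to prove. Otherwise, we verify the condition of Lemma~\ref{le:hump} for \(\Psi=\var(\psi)\).

Fix \(P\in\mathcal{F}\) and \(\eta>0\). Set \(a=\eta/2\), \(\theta=\theta^{*}(P)\), \(H=H(P)\) and \(X=\psi-\theta\). For \(u\in(0,1)\), obtain \(P'\) from \(P\) by moving a positive mass from \((1,-1)\) to \((1,1)\), so that \(|dP'/dP-1|\le u\). Then \(H(P')=H\) and \(\theta^{*}(P')=\theta+\Delta\), with \(0<\Delta\le1\). For large \(A\), set
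\[
z=(\sqrt{A},\theta\sqrt{A}),\qquad p=\frac{a}{A^{2}\Delta^{2}},\qquad Q=(1-p)P+p\delta_{z},\qquad Q'=(1-p)P'+p\delta_{z},
\]
where \(\delta_{z}\) is the point mass at \(z\). The asymptotic notation below refers to \(A\to\infty\), with \(u\) fixed. We have \(\theta^{*}(Q)=\theta\) and
\[
\theta^{*}(Q')=\theta+\Delta-\frac{pA\Delta}{(1-p)H+pA}=\theta+\Delta-(1+o(1))\frac{\sqrt{ap}}{H}.
\]
The size of \(z\) is \(A(1+|\theta|)\), so its contribution to \(E(\phi(w))\) goes to \(0\). This is the only place where the condition on \(\phi\) is used. Moreover, \(\Sigma(Q)\le\Sigma(P)\) and \(\Sigma(Q')\to\Sigma(P')+a\). Thus \(Q\) and \(Q'\) are \(\eta\)-close to \(P\) if \(u\) is small and \(A\) is then taken large.

Let \(\mathcal{E}\) be the event that \(z\) is among the \(T\) samples drawn. By \eqref{eq:nohit} and unbiasedness,
\[
E_{Q}(X;\mathcal{E}^{c})=E_{P}(X(1-p)^{T})=o(\sqrt{p}),\qquad E_{Q'}(X;\mathcal{E}^{c})=\Delta+o(\sqrt{p}).
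\]
Unbiasedness under \(Q\) and \(Q'\) therefore implies that
\begin{equation}\label{eq:mixed}
E_{Q}(X;\mathcal{E})-E_{Q'}(X;\mathcal{E})=(1+o(1))\frac{\sqrt{ap}}{H}.
\end{equation}
Set \(K=\max(E_{Q}(X^{2}),E_{Q'}(X^{2}))\), and fix an integer \(\ell\). On \(\{T\le\ell\}\), the likelihood ratio of \(Q'\) to \(Q\) differs from \(1\) by at most \((1+u)^{\ell}-1\). The event \(\mathcal{E}\) has probability at most \(pE(T)\). Because \(T\) is independent of the data, the event \(\mathcal{E}\cap\{T>\ell\}\) has probability at most \(pE(T;T>\ell)\) under both \(Q\) and \(Q'\). Splitting the left-hand side of \eqref{eq:mixed} according to whether \(T\le\ell\), and applying the Cauchy--Schwarz inequality, we obtain
\[
(1+o(1))\frac{\sqrt{a}}{H}\le\sqrt{K}\Big(\big((1+u)^{\ell}-1\big)\sqrt{E(T)}+2\sqrt{E(T;T>\ell)}\Big).
\]
Taking \(\ell\) large, then \(u\) small, then \(A\) large, makes \(K\) as large as desired. The mean of \(X\) lies in \([0,1]\) under both \(Q\) and \(Q'\), so the variance of \(\psi\) is at least \(K-1\) under one of them. Lemma~\ref{le:hump} now implies the theorem.

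\subsection{Proof of Theorem~\ref{th:budget}}
Assume that such a sequence exists. Then \(\Psi:=\sup_{k}k\var(\psi_{k})\) is lower semicontinuous, and is finite on \(\Ptwo\). We reach a contradiction by verifying the condition of Lemma~\ref{le:hump} with \(\phi(u)=u\).

Fix \(P\in\mathcal{F}\) and \(\eta>0\), and set \(a=\eta/(8(2+|\theta^{*}(P)|))\). Let \(\eta'>0\) be small, and let \(P'\) be given by Proposition~\ref{pr:CR}, with \(\eta'\) in place of \(\eta\). For small \(\eta'\), the distribution \(P'\) belongs to \(\mathcal{F}\) and is \(\eta/2\)-close to \(P\), and \(\theta:=\theta^{*}(P')\) and \(H:=H(P')\) are within \(1\) of their values under \(P\). As \(\limsup k\var_{P'}(\psi_{k})\le\Gamma(P')\), we can fix \(k\) such that the running time \(T\) of \(\psi_{k}\) satisfies
\begin{equation}\label{eq:spent}
E_{P'}(T)\ge(1-2\eta')k.
\end{equation}
Set \(X=\psi_{k}-\theta\). For large \(A\), set
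\[
z=(\sqrt{A},\theta\sqrt{A}+1),\qquad p=a/A,\qquad Q_{j}=(1-jp)P'+jp\delta_{z}\quad(j=1,2).
\]
Write \(E_{j}\) for the expectation under \(Q_{j}\), and let \(A\to\infty\). By unbiasedness,
\[
E_{j}(X)=\frac{jp\sqrt{A}}{(1-jp)H+ja}.
\]
The residual of \(z\) under \(Q_{j}\) thus lies in \([0,1]\), and so \(\Sigma(Q_{j})\le\Sigma(P')+2a+o(1)\). Also, \(\int(1+w)\,d|Q_{j}-P'|\to ja(1+|\theta|)\le\eta/4\). Hence \(Q_{1}\) and \(Q_{2}\) are \(\eta\)-close to \(P\) for large \(A\). Furthermore,
\begin{equation}\label{eq:second}
2E_{1}(X)-E_{2}(X)=(c+o(1))\sqrt{p},\qquad c:=\frac{2a^{3/2}}{(H+a)(H+2a)}.
\end{equation}

Let \(S\) be the index of the first sample equal to \(z\). We have
\[
E_{j}(\min(T,S))=\sum_{i\ge1}(1-jp)^{i-1}\Pr\nolimits_{P'}(T\ge i)\to E_{P'}(T).
\]
As \(E_{j}(T)\le k\), it follows from \eqref{eq:spent} that
\[
\tau:=\max_{j}E_{j}((T-S)^{+})\le2\eta'k+o(1).
\]
Set \(K=\max_{j}E_{j}(X^{2})\). We split the left-hand side of \eqref{eq:second} according to the number \(N\) of occurrences of \(z\) among the \(T\) samples.

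By \eqref{eq:nohit}, the event \(\{N=0\}\) contributes \(o(\sqrt{p})\). By Wald's identity, the event \(\{N\ge2\}\) has probability at most \(jp\tau\) under \(Q_{j}\). It thus contributes at most \((2+\sqrt2)\sqrt{Kp\tau}\). On \(\{N=1\}\), the likelihood ratio of \(Q_{2}\) to \(Q_{1}\) is \(2\rho^{T-1}\), where \(\rho=(1-2p)/(1-p)\ge1-2p\). This event thus contributes
\[
2E_{1}(X(1-\rho^{T-1});N=1)\le2\sqrt{K}\,E_{1}(\min(1,2pT)^{2};S\le T)^{1/2}.
\]
When \(S\le T\), we have \(\min(1,2pT)\le\min(1,2pS)+\sqrt{2p(T-S)}\). By dominated convergence,
\[
E_{1}(\min(1,2pS)^{2};S\le T)\le p\sum_{i\ge1}\min(1,2pi)^{2}\Pr\nolimits_{P'}(T\ge i)=o(p).
\]
Hence \(\{N=1\}\) contributes at most \(2\sqrt{Kp}\,(\sqrt{2\tau}+o(1))\). Adding the three contributions and using \eqref{eq:second} gives
\[
c+o(1)\le\sqrt{K}\big(7\sqrt{\tau}+o(1)\big).
\]
Therefore \(\liminf_{A\to\infty}kK\ge c^{2}/(98\eta')\). The number \(c\) is bounded away from \(0\) as \(\eta'\to0\), and \(E_{j}(X)\to0\). If \(\eta'\) is small and \(A\) is large, it follows that \(\Psi(Q_{j})>1/\eta\) for \(j=1\) or \(j=2\). By Lemma~\ref{le:hump}, the function \(\Psi\) is infinite somewhere on \(\Ptwo\), which is the desired contradiction.
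\end{document}
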